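# Upper and Lower Bounds for Robust Planning and Stopping Games at the Cost of the Nominal Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bellman equations whose backups are *dominated* by a known nominal transition kernel. They arise whenever a player can delete transition probability or stop the process, and they need not be convex, concave or smooth. We propose an algorithm, ReSign, that solves every such equation to accuracy $\epsilon$ with $O(\log H\log(H/\epsilon))$ Bellman evaluations and as many ordinary Markov decision processes (MDPs) over the nominal kernel. Here $H=1/(1-\gamma)$ is the effective horizon, and the bound does not depend on the number of states. As a consequence, $s$-rectangular robust MDPs with total variation uncertainty reduce to polylogarithmically many ordinary MDPs of linear size, for all budgets. Robust policy evaluation, optimal stopping and two-player stopping games on arbitrary Markov chains are solvable in nearly linear time, with polylogarithmic dependence on $H/\epsilon$. We also show that domination is a sharp condition: if it holds only up to a factor $1+\zeta$ with $\zeta\le1$, then $\widetilde\Theta(1+\zeta H)$ Bellman evaluations are necessary and sufficient.

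## 1 Introduction

Robust MDPs protect a policy against errors in an estimated model by optimizing its worst-case value over an uncertainty set (Iyengar, 2005; Nilim and El Ghaoui, 2005). In the $s$-rectangular model (Wiesemann et al., 2013), the actions of a state share one perturbation budget. This is less conservative than giving each action the full budget. It also turns planning into a simultaneous-move game, in which optimal policies may have to randomize.

For total variation (TV) uncertainty, one robust Bellman update costs little more than a nominal update (Ho et al., 2021). Solving the whole problem is a different matter. Value iteration needs about $H$ updates. An ordinary MDP is a linear program, and evaluating one of its policies takes nearly linear time with only polylogarithmic dependence on $H$ (Cohen et al., 2018; Ahmadinejad et al., 2019). Recent preprints give polynomial-time algorithms for very general games and robust MDPs (arXiv:2612.22698; arXiv:2612.28612), but polynomial time does not tell us what robustness adds to the nominal cost. To our knowledge, a nearly linear bound was unknown even when the only nonlinearity is an option to stop a nonreversible chain. We therefore ask:

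*Can these nonlinear Bellman equations be solved at essentially the cost of the nominal model?*

*Which property of the nonlinearity makes this possible?*

We answer the first question positively, and the second with upper and lower bounds that match up to logarithmic factors. Our **main contributions** are the following.

- We propose ReSign, which solves every dominated Bellman equation in $O(\log H\log(H/\epsilon))$ iterations. An iteration evaluates the backups once, as a black box, and solves one ordinary MDP over the nominal kernel.
- We reduce planning in an $s$-rectangular TV-robust MDP with $N$ nonzero nominal probabilities to polylogarithmically many ordinary MDPs of size $O(N)$. Robust policy evaluation, optimal stopping and two-player stopping games take $\widetilde O(N)$ time.
- For equations dominated up to a factor $1+\zeta$, we prove an upper bound $\widetilde O(1+\zeta H)$ and a lower bound $\Omega(\log(1/\epsilon)+\zeta H/\log H)$ on the number of Bellman evaluations. The lower bound holds for randomized algorithms with unlimited computation.

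**Novelty in the Algorithm and the Hard Instances.** ReSign never linearizes a backup or fixes a strategy of the adversary. It uses the Bellman residuals as stopping rates in the nominal model, and it lowers the value of a state according to the probability of stopping at a negative residual. Our main hard instance hides a chain of subsets behind medians, which keeps the backups monotone while each evaluation reveals only one link.

**Technical Challenges.** A residual $\delta$ can cause a value error $H\delta$, so the usual perturbation bound loses a factor $H$. A step of useful length also crosses unseen kinks of the backups and creates residuals of the wrong sign. We track these violations at all upward shifts of the iterate simultaneously and show that they decay geometrically with the shift. They can then be removed at the price of $O(\log H)$ step lengths.

**Notations.** We write $u_+=\max\{u,0\}$, $u_-=\max\{-u,0\}$ and $[V]_\alpha=\min\{V,\alpha\}$. These operations and all inequalities are entrywise, and $V+t$ adds the scalar $t$ to every entry. For a nonnegative vector $q$, let $|q|=\sum_xq(x)$ and $qV=\sum_xq(x)V(x)$. The unit vector at $s$ is $e_s$, $\Delta(\cdot)$ is the probability simplex, and $\|\cdot\|$ is the maximum norm. Time means arithmetic operations. $\widetilde O$ hides factors polylogarithmic in the input size, $H$ and $1/\epsilon$.

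## 2 Related Work

**Planning in Robust MDPs.** Ho et al. (2021, 2026) give fast Bellman updates for $s$-rectangular sets, and the resulting iterative methods have worst-case bounds polynomial in $H$. At a fixed discount factor, strongly polynomial algorithms are known for several uncertainty sets (Asadi et al., 2026a,b; Zhong and Ye, 2026). Suilen and Pérez (2026) evaluate policies under $(s,a)$-rectangular polytopes by linear programming. The two preprints mentioned above solve $(s,a)$-rectangular polytopic models exactly, and approximate concurrent stochastic games, in polynomial time. We do not claim polynomial-time solvability as new. Our results concern a narrower class, for which we bound the overhead over the nominal problem by a polylogarithm.

The inequality that we call domination is known in online robust learning. Liu and Xu (2024) and Liu et al. (2024) use it for ordered value functions, under factored TV sets with a fail state, to propagate estimation errors along nominal trajectories. We also use the truncated-value form of the TV dual that appears in those works.

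**Stopping Problems and Fixed Points.** Optimal stopping (Tsitsiklis and Van Roy, 1999) is a linear complementarity problem with an M-matrix. On $n$ states, classical methods need up to $O(n)$ linear systems (Chandrasekaran, 1970). For symmetric M-matrices, Vladu (2025) needs $\widetilde O(n^{1/3})$ systems, and Chen et al. (2021) obtain nearly linear time on undirected graphs. Our bound needs no symmetry. Combining short steps in the maximum norm with linear solves is also the basis of the box-constrained Newton method of Cohen et al. (2017), which requires a smooth convex objective. For an arbitrary contraction in the maximum norm, Chen et al. (2024) use $O(n^2\log(1/\epsilon))$ evaluations to find an approximate fixed point. Domination removes the dependence on $n$.

## 3 Preliminary

Throughout, $\gamma\in[1/2,1)$, $H=1/(1-\gamma)$ and $\epsilon\in(0,1/4]$. A *Bellman model* has a finite state space $\mathcal S$ and, for each state $s$, a nonempty and possibly infinite set $\mathcal B_s$ of controls. Each control $b$ has a known nominal vector $P_b\ge0$ with $|P_b|\le1$, and a backup $Q_b:\mathbb R^{\mathcal S}\to\mathbb R$. The Bellman operator is
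$$TV(s)=\sup_{b\in\mathcal B_s}Q_b(V).$$
We normalize $\|T0\|\le1$. If only $\|T0\|\le R$ is known, we use the backups $Q_b(RV)/R$ and the accuracy $\epsilon/R$.

**Assumption 3.1 (Domination).** For every control $b$ and all $U,V\in\mathbb R^{\mathcal S}$,
$$Q_b(U)-Q_b(V)\le\gamma P_b(U-V)_+ .\tag{1}$$

Under (1), $T$ is a monotone $\gamma$-contraction, and its fixed point $V^\star$ satisfies $\|V^\star\|\le H$. We often use the *comparison principle*: $TU\le U$ implies $V^\star\le U$, and $TU\ge U$ implies $V^\star\ge U$. It follows by iteration and holds for every monotone contraction.

**Proposition 3.2.** The following backups satisfy (1) with nominal vector $P$.

1. $V\mapsto c+\gamma(P-q)V$, for $c\in\mathbb R$ and $0\le q\le P$.
2. $V\mapsto f(\gamma PV)$, for nondecreasing and 1-Lipschitz $f:\mathbb R\to\mathbb R$.
3. Any finite-valued pointwise infimum or supremum of backups that satisfy (1) with this $P$.

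Thus either player, or both, may delete probability under arbitrary constraints and at arbitrary prices.

An *ordinary MDP* is an equation $x(s)=\inf_{b\in\mathcal B_s}\{c_b+M_bx\}$ with $c_b\in[0,1]$, $M_b\ge0$ and $|M_b|\le\gamma$. Adding a cost-free absorbing state puts it in the usual discounted form. Its size is the number of controls plus the number of nonzero entries of the vectors $M_b$. With one control per state it is a linear system.

**Definition 3.3 (Oracle Calls).** A *Bellman call* submits one vector $V$ and receives $Q_b(V)$ for all $b$. A *nominal call* solves, to accuracy $1/(24H)$ in the maximum norm, an ordinary MDP in which each $M_b$ is a scalar multiple of $P_b$.

Our main application is the *$s$-rectangular TV-robust MDP*. It has a set $\mathcal A$ of $A$ actions, rewards $r_{sa}\in[0,1]$, nominal distributions $P_{sa}$ with $N$ nonzero entries in total, and budgets $\rho_s\in[0,A]$. The uncertainty set of state $s$ is
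$$\mathcal U_s=\Big\{(p_a)_{a\in\mathcal A}\in\Delta(\mathcal S)^{\mathcal A}:\ \sum_a\tfrac12\|p_a-P_{sa}\|_1\le\rho_s\Big\}.$$
For a stationary randomized policy $\pi$, define
$$\mathcal T^\pi V(s)=\min_{p\in\mathcal U_s}\sum_a\pi(a|s)(r_{sa}+\gamma p_aV),\qquad \mathcal TV(s)=\max_\pi\mathcal T^\pi V(s).$$
These operators are monotone $\gamma$-contractions. Their fixed points are the robust value $V^{\pi,\rho}$ and the optimal robust value $V^{\star,\rho}$ (Wiesemann et al., 2013).

## 4 Algorithm Design

### 4.1 Residuals as Stopping Rates

Given an iterate $V$ and a step length $\eta$, let $w_b=(Q_b(V)-V(s))/\eta$ for $b\in\mathcal B_s$. We solve the ordinary MDP
$$x(s)=\inf_{b\in\mathcal B_s}\frac{(w_b)_-+\gamma P_bx}{1+|w_b|}.\tag{2}$$
Under control $b$, this process stops with probability $|w_b|/(1+|w_b|)$ and otherwise takes a discounted nominal step. Hence $x(s)$ is the smallest achievable probability of stopping at a negative residual. We lower $V$ where this probability is large.

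> **Algorithm 1: Residual Sign Descent (ReSign)**
>
> 1. Set $L=\lceil\log_{4/3}(3H)\rceil+2$, $K=\lceil\log_2(2H/\epsilon)\rceil$ and $V\equiv H$.
> 2. For each phase $k=0,\dots,K-1$:
>    - Set $\eta=2^{-k}H/L$.
>    - Repeat $16L$ times:
>      - Compute all $w_b$ with one Bellman call.
>      - Obtain an approximate solution $\hat x$ of (2) with one nominal call.
>      - Update $V\leftarrow V-\eta(\hat x-1/3)_+$.
>    - Update $V\leftarrow V+(L-1)\eta$.
> 3. Return $V$.

### 4.2 Anchoring and Lifting the $s$-Rectangular Model

A TV adversary deletes probability and reinserts it at a state of minimum value. Only the reinsertion violates (1). We therefore replace the minimum value by a scalar *anchor* $m$, which we find by bisection. For a fixed anchor the model is dominated.

The agent still chooses from a simplex of mixed actions. To obtain small MDPs, we lift this choice to a sequence of offers. The agent pays a fee that depends on $\rho_s$, is offered a uniformly random action, and accepts it with a probability $\theta$ of its choice. If it declines, it pays for a new offer. If it accepts, its continuation value is truncated at a level proportional to $1/\theta$. Appendix D shows that this model approximates the anchored one, and that only a few values of $\theta$ matter in each call to (2).

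### 4.3 Algorithm Interpretation

**Remark 4.1.** Value iteration moves a state by its residual, which can be $H$ times smaller than its error. In (2), small residuals accumulate along a long trajectory into a constant stopping probability. As long as the largest error exceeds $\eta$, the states that attain it have $x(s)\ge1/2$ and move by a constant fraction of $\eta$.

**Remark 4.2.** The threshold $1/3$ separates two cases. A state that stays fixed cannot see its residual increase, because the other values only decrease. A state that moves has $x(s)$ bounded away from zero, and (2) then cancels a constant fraction of its positive residual. The iterate may fall below $V^\star$ during a phase, and the final upward shift repairs this.

## 5 Theoretical Analysis

**Theorem 5.1.** Under Assumption 3.1, ReSign returns $V$ with $V^\star\le V\le V^\star+\epsilon$. It makes $16LK=O(\log H\log(H/\epsilon))$ Bellman calls and the same number of nominal calls.

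We first apply this theorem to robust MDPs.

**Theorem 5.2.** Consider an $s$-rectangular TV-robust MDP with arbitrary budgets.

1. One can compute an $\epsilon$-approximation of $V^{\star,\rho}$, and a stationary policy $\pi$ with $\|V^{\pi,\rho}-V^{\star,\rho}\|\le\epsilon$, by solving $O(\log^3(AH/\epsilon))$ ordinary MDPs of size $O(N)$. Their effective horizon and inverse accuracy are $\operatorname{poly}(A,H,1/\epsilon)$. The remaining work is deterministic and takes $\widetilde O(N)$ time.
2. For any stationary randomized policy $\pi$, one can compute an $\epsilon$-approximation of $V^{\pi,\rho}$ in expected time $\widetilde O(N)$.

**Remark 5.3.** Zero budgets give ordinary MDPs. Hence, for every $c\ge1$, $s$-rectangular TV-robust MDPs can be solved in time $\widetilde O(N^c)$ if and only if ordinary MDPs can. Part 2 removes the factor $H$ from the $\widetilde O(NH)$ cost of robust value iteration.

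Next, let the agent stop for a payoff $l(s)\in[-1,1]\cup\{-\infty\}$, and let an opponent stop for a payoff $u(s)\in[-1,1]\cup\{+\infty\}$, with $l\le u$. For rewards $r_{sa}\in[-1,1]$, the value solves
$$V(s)=\max_a\min\big\{u(s),\max\{l(s),\,r_{sa}+\gamma P_{sa}V\}\big\}.\tag{3}$$

**Corollary 5.4.** Equation (3) can be solved to accuracy $\epsilon$ with $O(\log H\log(H/\epsilon))$ ordinary MDPs on the same states and actions. With one action per state, it can be solved in expected time $\widetilde O(N)$. This covers optimal stopping and two-player stopping games on every finite Markov chain.

To see how much domination matters, we relax it. For $\zeta\in[0,1]$, call a model *$\zeta$-dominated* if
$$Q_b(U)-Q_b(V)\le\gamma\min\big\{(1+\zeta)P_b(U-V)_+,\ \|(U-V)_+\|\big\}\tag{4}$$
for all $b,U,V$. For example, (4) holds when an adversary chooses among distributions $p\le(1+\zeta)P_b$. The case $\zeta=0$ is Assumption 3.1.

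**Theorem 5.5.** A $\zeta$-dominated model can be solved to accuracy $\epsilon$ with $O\big((1+\zeta H)\log H\log^2(H/\epsilon)\big)$ Bellman calls and nominal calls.

**Theorem 5.6.** Fix $\gamma$, $\zeta$ and $\epsilon$. Suppose a randomized algorithm knows the nominal vectors, has unlimited computation, and makes at most $t$ Bellman calls. If it approximates $V^\star$ to accuracy $\epsilon$ with probability at least $3/4$ on every $\zeta$-dominated model with one control per state, then
$$t=\Omega\Big(\log\frac1\epsilon+\frac{\zeta H}{\log H}\Big).$$

## 6 Discussion on the Tightness of the Bounds

Table 1 compares our bounds. For $\epsilon\le1/H$, ReSign is optimal up to a factor $O(\log H)$. A number of calls that is independent of the dimension and polylogarithmic in $H$ is possible exactly when $\zeta H$ is polylogarithmic.

| | Upper bound | Lower bound |
|---|---|---|
| $\zeta=0$ | $O(\log H\log(H/\epsilon))$ | $\Omega(\log(1/\epsilon))$ |
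| $0<\zeta\le1$ | $\widetilde O(1+\zeta H)$ | $\Omega(\log(1/\epsilon)+\zeta H/\log H)$ |

*Table 1: Number of Bellman calls for $\zeta$-dominated models.*

The lower bound concerns black-box backups and is not a running-time bound for explicitly given models. Theorem 5.2 uses unweighted TV balls over the whole simplex and rewards that depend on $(s,a)$. With arbitrary weights or restricted supports, deleted probability has no common destination, so a single anchor no longer suffices.

## 7 Conclusion

We showed that dominated Bellman equations reduce to polylogarithmically many ordinary MDPs, and we determined how this complexity grows when domination is relaxed. Planning under $s$-rectangular TV uncertainty therefore costs as much as nominal planning, up to polylogarithmic factors. Robust policy evaluation and stopping games on Markov chains take nearly linear time. Whether the factor $\log H$ in Theorem 5.1 is necessary remains open.

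## A Proof of Proposition 3.2

For part 1, $(P-q)(U-V)\le(P-q)(U-V)_+\le P(U-V)_+$. For part 2,
$$f(\gamma PU)-f(\gamma PV)\le(\gamma P(U-V))_+\le\gamma P(U-V)_+.$$
For part 3, take the infimum or supremum over $i$ on both sides of $Q_i(U)\le Q_i(V)+\gamma P(U-V)_+$. ∎

## B Proof of the Upper Bounds

### B.1 Technical Lemmas

For $b\in\mathcal B_s$, write $\delta_b(V)=Q_b(V)-V(s)$. By (1), for every $t\ge0$,
$$\delta_b(V)-t\ \le\ \delta_b(V+t)\ \le\ \delta_b(V)-t/H.\tag{5}$$
Define the violation at shift $t$ by
$$\operatorname{viol}_V(t)=\sup_b\big(\delta_b(V+t)\big)_+,$$
where $b$ ranges over the controls of all states.

The next three lemmas concern one inner iteration, from $V$ to $V'=V-\eta(\hat x-1/3)_+$. Call a vector $y$ *feasible* if, for all $s$ and $b\in\mathcal B_s$,
$$y(s)-\gamma P_by\ \le\ (w_b)_-(1-y(s))-(w_b)_+\,y(s).\tag{6}$$

**Lemma B.1 (Feasibility).** The solution $x$ of (2) lies in $[0,1]^{\mathcal S}$ and is the largest feasible vector. The vector $\hat x-1/12$ is feasible.

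**Lemma B.2 (Progress).** If $V\le V^\star+E$ for a scalar $E\ge\eta$, then $V'\le V^\star+E-\eta/8$.

**Lemma B.3 (Decay of violations).** Let $h=3\eta/4$. For all $t\ge h$,
$$\operatorname{viol}_{V'}(t)\le\max\Big\{\operatorname{viol}_V(t),\ \tfrac34\operatorname{viol}_V(t-h)\Big\}.$$

### B.2 Proof of Theorem 5.1

We show by induction that, after $k$ complete phases,
$$TV\le V\qquad\text{and}\qquad V\le V^\star+2^{1-k}H.\tag{7}$$
Initially $TV\le T0+\gamma H\le H=V$ and $V^\star\ge-H$, so (7) holds for $k=0$.

Assume (7) at the start of phase $k$. Its error bound equals $2L\eta$. By Lemma B.2, we have $V\le V^\star+\eta$ after $8(2L-1)$ inner iterations. The remaining inner iterations only decrease $V$. After the upward shift, $V\le V^\star+L\eta=V^\star+2^{-k}H$.

To restore the first condition, we claim that throughout the inner loop,
$$\operatorname{viol}_V(jh)\le3\eta\,(3/4)^j\qquad\text{for all integers }j\ge0.\tag{8}$$
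At the start of the phase, all these violations vanish by (7) and (5). If (8) holds for $V$, Lemma B.3 gives it for $V'$ and every $j\ge1$. For $j=0$, the left inequality in (5) gives
$$\operatorname{viol}_{V'}(0)\le\operatorname{viol}_{V'}(h)+h\le\tfrac94\eta+\tfrac34\eta=3\eta.$$
This proves (8).

Take $j=L-2$. Then $\delta_b(V+jh)\le\eta/H$ for every $b$. Since $(L-1)\eta\ge jh+\eta$, the right inequality in (5) gives $\delta_b(V+(L-1)\eta)\le0$. Thus (7) holds for $k+1$. The theorem follows from (7) with $k=K$ and the comparison principle. ∎

### B.3 Proof of Corollary 5.4

The backups in (3) satisfy Assumption 3.1 by part 2 of Proposition 3.2, and $\|T0\|\le1$. A Bellman call takes $O(N)$ time. With one action per state, a nominal call takes expected time $\widetilde O(N)$ by Lemma F.2. Now apply Theorem 5.1. ∎

### B.4 Proof of Theorem 5.5

We use a standard proximal iteration. For a fixed vector $U$, the backups
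$$V\mapsto\frac{Q_b(V)+\zeta U(s)}{1+\zeta},\qquad b\in\mathcal B_s,$$
satisfy Assumption 3.1. Let $\Psi(U)$ be the fixed point of this model. By (4), $T$ is a $\gamma$-contraction, so
$$(1+\zeta)\|\Psi(U)-V^\star\|\le\gamma\|\Psi(U)-V^\star\|+\zeta\|U-V^\star\|.$$
With $\chi=1+\zeta H$, this reads $\|\Psi(U)-V^\star\|\le(1-1/\chi)\|U-V^\star\|$.

Set $U_0=0$, and let $U_{i+1}$ approximate $\Psi(U_i)$ to accuracy $\epsilon/(2\chi)$. Then
$$\|U_i-V^\star\|\le(1-1/\chi)^iH+\epsilon/2,$$
so $\lceil\chi\log(2H/\epsilon)\rceil$ steps suffice. Since $\|U_i\|\le2H+1$, each subproblem can be normalized with $R=O(H)$. Theorem 5.1 solves it with $O(\log H\log(H/\epsilon))$ calls. ∎

## C Proof of the Technical Lemmas

### C.1 Proof of Lemma B.1

Let $\Phi$ be the operator on the right side of (2). It is a monotone $\gamma$-contraction that maps $[0,1]^{\mathcal S}$ into itself, so $x\in[0,1]^{\mathcal S}$. Condition (6) is a rearrangement of $y\le\Phi y$. The comparison principle therefore shows that $x$ is the largest feasible vector.

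Let $\sigma=1/(24H)$ and $y=\hat x-1/12$. Since $\|y-x\|\le\sigma+1/12$,
$$\Phi y\ \ge\ x-\gamma(\sigma+1/12)\ \ge\ \hat x-2\sigma-\gamma/12\ =\ y.\qquad∎$$

### C.2 Proof of Lemma B.2

Let $U=V^\star+E-\eta$. By (5), $\delta_b(U)\le0$ for every $b$. Define
$$z=\frac{(V-U)_+}{2\eta}\in[0,1/2]^{\mathcal S}.$$
We check that $z$ is feasible. If $z(s)=0$, the left side of (6) is nonpositive and its right side is nonnegative. If $z(s)>0$, then $V(s)=U(s)+2\eta z(s)$, and (1) gives
$$\eta w_b=Q_b(V)-V(s)\le\delta_b(U)+2\eta\big(\gamma P_bz-z(s)\big).$$
Using $\delta_b(U)\le0$ and then $z(s)\le1/2$, we obtain
$$z(s)-\gamma P_bz\ \le\ \tfrac12(w_b)_--\tfrac12(w_b)_+\ \le\ (w_b)_-(1-z(s))-(w_b)_+z(s).$$

Lemma B.1 now gives $x\ge z$, and hence $\hat x\ge z-1/24$. Together with $V\le U+2\eta z$, this yields
$$V'\le V-\eta(\hat x-\tfrac13)\le V-\eta z+\tfrac38\eta\le U+\eta z+\tfrac38\eta\le U+\tfrac78\eta.$$
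The last expression equals $V^\star+E-\eta/8$. ∎

### C.3 Proof of Lemma B.3

Let $y=\hat x-1/12$. By Lemma B.1, $y$ is feasible and $y\le1$. The update is $V'=V-\eta(y-1/4)_+$. Fix a state $s$ and a control $b\in\mathcal B_s$.

**Case $y(s)\le1/4$.** Here $V'(s)=V(s)$ and $V'\le V$. Since $Q_b$ is monotone,
$$\delta_b(V'+t)\le\delta_b(V+t)\le\operatorname{viol}_V(t).$$

**Case $y(s)>1/4$.** Put $t'=t-h\ge0$. Then
$$V'+t\le V+t'+\eta(1-y),$$
with equality at $s$. Since $1-y\ge0$ and $\gamma|P_b|\le1$, inequality (1) gives
$$Q_b(V'+t)\le Q_b(V+t')+\eta(1-\gamma P_by).$$
Subtract $V'(s)+t=V(s)+t'+\eta(1-y(s))$, and apply (6) with $y(s)>1/4$:
$$\begin{aligned}\delta_b(V'+t)&\le\delta_b(V+t')+\eta\big(y(s)-\gamma P_by\big)\\&\le\delta_b(V+t')+(\delta_b(V))_--\tfrac14(\delta_b(V))_+ .\end{aligned}\tag{9}$$

By (5), $\delta_b(V+t')\le\delta_b(V)$. If $\delta_b(V)\le0$, the right side of (9) is therefore nonpositive. If $\delta_b(V)>0$, it is at most $\frac34\delta_b(V+t')\le\frac34\operatorname{viol}_V(t-h)$. Taking positive parts and the supremum over $b$ proves the lemma. ∎

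## D Proof of Theorem 5.2

### D.1 Reduction to a Fixed Anchor

Define the set of admissible deletions
$$\mathcal D_s=\Big\{(q_a)_a:\ 0\le q_a\le P_{sa},\ \sum_a|q_a|\le\rho_s\Big\}.$$
For $m\in[0,H]$, let
$$\mathcal T_m^\pi V(s)=\min_{q\in\mathcal D_s}\sum_a\pi(a|s)\big(r_{sa}+\gamma(P_{sa}-q_a)V+\gamma|q_a|m\big),$$
and let $\mathcal T_m=\max_\pi\mathcal T_m^\pi$. Denote the fixed point of $\mathcal T_m$ by $V_m$.

**Lemma D.1.** An $\epsilon$-approximation of $V^{\star,\rho}$ can be obtained from $\epsilon/(4H)$-approximations of $V_m$ at $O(\log(H/\epsilon))$ adaptively chosen anchors. The same holds for $V^{\pi,\rho}$ and the fixed points of $\mathcal T_m^\pi$.

*Proof.* We first show that $\mathcal T^\pi V=\mathcal T^\pi_{\min V}V$. Given $p\in\mathcal U_s$, the vectors $q_a=(P_{sa}-p_a)_+$ form an element of $\mathcal D_s$, and
$$p_aV\ge(P_{sa}-q_a)V+|q_a|\min V.$$
Conversely, given $q\in\mathcal D_s$, placing the deleted probability at a minimizer of $V$ gives an element of $\mathcal U_s$ that attains equality. It follows that $V^{\star,\rho}=V_{m^\star}$ for $m^\star=\min V^{\star,\rho}\in[0,H]$.

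For $t\ge0$, we have $\mathcal T_{m+t}(V_m+t)=V_m+\gamma t$. The comparison principle gives $V_m\le V_{m+t}\le V_m+t$. Applying $\mathcal T_{m+t}$ to the upper bound improves this to
$$V_m\le V_{m+t}\le V_m+\gamma t.\tag{10}$$
Thus $g(m)=\min V_m-m$ vanishes at $m^\star$ and satisfies $g(m+t)\le g(m)-t/H$.

Run bisection on $[0,H]$ with estimates $\hat g$ of accuracy $\epsilon'=\epsilon/(4H)$. If $|\hat g(m)|\le\epsilon'$, then $|m-m^\star|\le2H\epsilon'=\epsilon/2$, and we stop. Otherwise $\hat g(m)$ has the correct sign. After $O(\log(H/\epsilon))$ steps we thus have $|m-m^\star|\le\epsilon/2$. By (10), the estimate of $V_m$ is then within $\epsilon$ of $V^{\star,\rho}$. The argument for a fixed policy is identical. ∎

From now on, fix $m$ and put $\tilde r_{sa}=r_{sa}-(1-\gamma)m\in[-1,1]$. Then $W_m=V_m-m$ is the fixed point of $G=\max_\pi G^\pi$, where
$$G^\pi W(s)=\min_{q\in\mathcal D_s}\sum_a\pi(a|s)\big(\tilde r_{sa}+\gamma(P_{sa}-q_a)W\big).\tag{11}$$
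The operator $G$ is a monotone $\gamma$-contraction with $\|G0\|\le1$, so $\|W_m\|\le H$.

### D.2 The Lifted Model

For a target accuracy $\epsilon$, set
$$\alpha_0=\frac{\epsilon}{4AH},\qquad \xi=\frac{\epsilon}{4H^2},\qquad \nu=\frac{\gamma\alpha_0\xi}{2A},\qquad \bar\gamma=1-\frac{\nu}{4H},\qquad \kappa_s=\frac{\gamma\alpha_0\rho_s}{A}+\nu .$$
These choices ensure
$$\bar\gamma\ge\gamma,\qquad \frac1{1-\bar\gamma}\le\frac{256A^2H^4}{\epsilon^2},\qquad (1-\bar\gamma^2)H\le\bar\gamma^2\nu.\tag{12}$$

The lifted model has states $\mathcal S\cup(\mathcal S\times\mathcal A)$ and discount $\bar\gamma$. A state $s$ has one control, with backup
$$Q_s(Z)=\frac{\bar\gamma}{A}\sum_aZ(s,a)-\bar\gamma^2\kappa_s .$$
Its nominal vector is uniform on the states $(s,a)$. A state $(s,a)$ has controls $\theta\in[0,1]$, with backups
$$Q_{sa,\theta}(Z)=\bar\gamma\Big((1-\theta)Z(s)+\theta\tilde r_{sa}+\gamma P_{sa}[\theta Z]_{\alpha_0}\Big)$$
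and nominal vectors $(1-\theta)e_s+\theta\gamma P_{sa}$. Here $P_{sa}$ acts on the coordinates in $\mathcal S$. Truncation is monotone and 1-Lipschitz, so Assumption 3.1 holds with discount $\bar\gamma$. The normalization holds because $|\tilde r_{sa}|\le1$ and $\kappa_s\le1$.

**Lemma D.2.** The fixed point $Z^\star$ of the lifted model satisfies $W_m-\epsilon\le Z^\star\le W_m$ on $\mathcal S$.

*Proof.* For $W\in\mathbb R^{\mathcal S}$, define
$$\Lambda_{sa}(W)=\max_{\theta\in[0,1]}\Big\{\theta\big(\tilde r_{sa}-W(s)\big)+\gamma P_{sa}[\theta W]_{\alpha_0}\Big\}\ge0 .$$
Eliminating the states $(s,a)$ shows that the restriction of $Z^\star$ to $\mathcal S$ is the fixed point of
$$\Gamma W(s)=\bar\gamma^2\Big(W(s)+\frac1A\sum_a\Lambda_{sa}(W)-\kappa_s\Big).$$
This operator is a composition of two backups, hence a monotone contraction.

**Upper bound.** By the minimax theorem, for each $s$ there is $q\in\mathcal D_s$ with
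$$\tilde r_{sa}+\gamma(P_{sa}-q_a)W_m\le W_m(s)\qquad\text{for all }a.$$
Since $P_{sa}[\theta W_m]_{\alpha_0}\le\theta(P_{sa}-q_a)W_m+\alpha_0|q_a|$, we get $\Lambda_{sa}(W_m)\le\gamma\alpha_0|q_a|$. By (12),
$$\Gamma W_m\le\bar\gamma^2(W_m-\nu)\le W_m .$$
The comparison principle gives $Z^\star\le W_m$ on $\mathcal S$.

**Lower bound.** Let $W=W_m-\epsilon$. We claim that, for every $s$,
$$\frac1A\sum_a\Lambda_{sa}(W)\ge\kappa_s+\nu.\tag{13}$$
Given (13), inequality (12) and $W\le H$ imply $\Gamma W\ge\bar\gamma^2(W+\nu)\ge W$, and the comparison principle finishes the proof.

Suppose (13) fails at $s$, and let $\beta_a=\Lambda_{sa}(W)/(\gamma\alpha_0)$. Then $\sum_a\beta_a<\rho_s+\xi\le2A$. For $\alpha\ge\alpha_0$, choosing $\theta=\alpha_0/\alpha$ in the definition of $\Lambda_{sa}$ gives
$$\tilde r_{sa}+\gamma\big(P_{sa}[W]_\alpha-\beta_a\alpha\big)\le W(s).$$
For $0\le\alpha<\alpha_0$, the left side is at most
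$$\tilde r_{sa}+\gamma P_{sa}[W]_{\alpha_0}\le W(s)+\gamma\beta_a\alpha_0\le W(s)+2A\alpha_0.$$
By Lemma F.1, there are vectors $0\le q_a\le P_{sa}$ with $|q_a|\le\beta_a$ and
$$\tilde r_{sa}+\gamma(P_{sa}-q_a)W\le W(s)+2A\alpha_0\qquad\text{for all }a.$$

Decrease the entries of $q$ by a total of at most $\xi$ so that $q\in\mathcal D_s$. Since $W\le H$, each left side increases by at most $\xi H$. Therefore
$$GW(s)\le W(s)+2A\alpha_0+\xi H=W(s)+\frac{3\epsilon}{4H}.$$
However, contraction gives $GW\ge W_m-\gamma\epsilon=W+\epsilon/H$. This contradiction proves (13). ∎

**Lemma D.3.** For the lifted model, each instance of (2) is equivalent to an ordinary MDP with discount $\bar\gamma$ and size $O(N)$. This MDP can be built from the current iterate in $O(N\log N)$ time.

*Proof.* Fix the iterate $Z$ and a state $(s,a)$. The scaled residual $w_\theta$ is concave and piecewise linear in $\theta$. Its breakpoints are among the numbers $\alpha_0/Z(s')$ with $P_{sa}(s')>0$ and $Z(s')>\alpha_0$. Keep these controls, the endpoints $0$ and $1$, and the at most two points where $w_\theta$ changes sign.

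Between consecutive kept controls, $(w_\theta)_+$, $(w_\theta)_-$ and the nominal vector are affine in $\theta$. Constraint (6) at an intermediate control thus follows from the constraints at the two endpoints. The feasible set is unchanged, and by Lemma B.1 so is the solution of (2). There are $O(N)$ kept controls in total. Sorting and prefix sums give their residuals in $O(N\log N)$ time.

Finally, add one relay state for each $(s,a)$, with zero cost and transition vector $\gamma P_{sa}$. In each kept control, replace $\theta\gamma P_{sa}$ by probability $\theta$ of moving to the relay. This preserves the solution on the other states. Each such control now has at most two nonzero transitions, and all row sums are at most $\bar\gamma$. ∎

### D.3 Completing the Proof

**Optimal value.** Apply Lemma D.1. At each anchor, build the lifted model with target accuracy $\epsilon/(8H)$, and run ReSign to that accuracy. By Lemma D.2, this approximates $V_m$ within $\epsilon/(4H)$. By (12) and Theorem 5.1, it takes $O(\log^2(AH/\epsilon))$ iterations, each of which is implemented by Lemma D.3. Summing over the anchors gives the stated bounds.

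**Policy.** Compute $\hat V$ with $\|\hat V-V^{\star,\rho}\|\le\epsilon/(2H)$, and take $\pi$ with $\mathcal T^\pi\hat V=\mathcal T\hat V$. Contraction gives
$$\|V^{\pi,\rho}-V^{\star,\rho}\|\le\gamma\|V^{\pi,\rho}-V^{\star,\rho}\|+2\gamma\|\hat V-V^{\star,\rho}\|,$$
so $\pi$ is $\epsilon$-optimal.

A greedy policy can be found by the budget decomposition of Ho et al. (2021), which we recall to verify its cost. Fix $s$ and let $m=\min\hat V$. Let $v_a(\beta)$ be the worst-case backup of action $a$ under budget $\beta$. For $v\ge r_{sa}+\gamma m$, let $\beta_a(v)$ be the least $\beta\ge0$ with $v_a(\beta)\le v$. Both functions are convex, nonincreasing and piecewise linear, and are obtained by sorting the support of $P_{sa}$.

Let $v_0=\max_ar_{sa}+\gamma m$. A sweep over the breakpoints finds the least $v^\circ\ge v_0$ with $\sum_a\beta_a(v^\circ)\le\rho_s$. Then $\mathcal T\hat V(s)\le v^\circ$. If $v^\circ=v_0$, an action of largest reward is greedy. Otherwise $\sum_a\beta_a(v^\circ)=\rho_s$. Let $-c_a$ be the left derivative of $\beta_a$ at $v^\circ$. The numbers $c_a\ge0$ are not all zero, by the minimality of $v^\circ$. For every admissible split $(\beta'_a)_a$ of the budget, convexity gives
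$$\beta'_a\ge\beta_a(v_a(\beta'_a))\ge\beta_a(v^\circ)-c_a\big(v_a(\beta'_a)-v^\circ\big).$$
Summing over $a$ yields $\sum_ac_a(v_a(\beta'_a)-v^\circ)\ge0$. Thus $\pi(a|s)\propto c_a$ is greedy. The total time is $O(N\log N)$.

**Policy evaluation.** For fixed $\pi$, the operator (11) has one control per state. By Proposition 3.2, it is dominated with nominal vectors $\sum_a\pi(a|s)P_{sa}$. A Bellman call consists of fractional knapsack problems, solved by sorting the numbers $\pi(a|s)W(s')$, and takes $O(N\log N)$ time. Lemma D.1, Theorem 5.1 and Lemma F.2 give expected total time $\widetilde O(N)$. ∎

## E Proof of the Lower Bound

### E.1 Construction of Hard Instances

We use two families. The first adapts the bisection lower bound for fixed points (Sikorski and Woźniakowski, 1987). The second follows the hidden-chain method of parallel oracle complexity (Nemirovski, 1994).

**Nested intervals.** There is one state, and $P=1$. Start from $I_0=(0,1)$. An open interval with center $c$ and length $d$ has the children $(c-d/8,c)$ and $(c,c+d/8)$. Let $J$ be the largest integer with $8^{-J}>2\epsilon$, and choose a uniformly random path $I_0\supset\dots\supset I_J$.

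Define $F$ to be $-\frac38 8^{-j}$ at the left endpoint of $I_j$ and $\frac38 8^{-j}$ at its right endpoint. Interpolate linearly, and use slope $3/4$ outside $[0,1]$. All slopes of $F$ belong to $\{21/32,\,3/4,\,7/8\}$. Hence $Q(v)=v-F(v)$ has slopes in $[0,\gamma]$ and $Q(0)=3/8$. This model satisfies Assumption 3.1, and its fixed point is the center of $I_J$.

**Hidden subsets.** Assume $\zeta>0$, and set
$$k=\lceil2\log_2H\rceil+2,\qquad\tau=\frac{\zeta}{2k},\qquad D=\lfloor\gamma\tau H\rfloor .$$
There are layers $0,\dots,D$, each with $2k$ states. Layer $i$ contains a set $C_i$ of $k$ states. The set $C_0$ is fixed, and $C_1,\dots,C_D$ are independent and uniform. In layer $0$, the backup is the constant $1$ on $C_0$ and $-1$ elsewhere.

For a vector $V$, define three numbers from its entries in layer $i$:

- $\mu_i$ is the average of the $k$-th and $(k+1)$-st largest entries;
- $\underline v_i$ is the minimum over $C_i$;
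- $\overline v_i$ is the maximum outside $C_i$.

For a state $s$ in layer $i\ge1$, set
$$Q_s(V)=\gamma\big((1-\tau)V(s)+\tau f_s(V)\big),\qquad f_s(V)=\begin{cases}\max\{\mu_{i-1},\underline v_{i-1}\},&s\in C_i,\\ \min\{\mu_{i-1},\overline v_{i-1}\},&s\notin C_i.\end{cases}$$

The function $f_s$ is monotone and commutes with adding constants. Therefore $f_s(U)-f_s(V)$ is at most the maximum of $(U-V)_+$ over layer $i-1$, and so at most the corresponding sum. Thus (4) holds with
$$P_s=\frac1{1+\zeta}\Big((1-\tau)e_s+\tau\sum_{s'\in\text{layer }i-1}e_{s'}\Big).$$
These vectors have $|P_s|\le1$ and do not depend on the hidden sets. We take $P_s=0$ in layer $0$. Also, $\|T0\|=1$.

### E.2 Proof of Theorem 5.6

At least one call is needed to distinguish the constant backups $1$ and $-1$. It therefore suffices to prove $t\ge J/4$ when $J\ge1$, and $t\ge D$ when $D\ge1$.

**Nested intervals.** The answer at $v\in I_j\setminus I_{j+1}$ is determined by $I_0,\dots,I_{j+1}$. Strengthen the oracle to reveal this prefix, or the whole path if $v\in I_J$. Given the revealed prefix, the remaining choices are uniform. A query lies in the next random child with probability at most $1/2$, so each call reveals at most two new levels in expectation.

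By Markov's inequality, the whole path is revealed with probability $p\le2t/J$. Distinct leaves have centers more than $2\epsilon$ apart. If the path is not fully revealed, the algorithm thus succeeds with conditional probability at most $1/2$. Hence $3/4\le p+(1-p)/2$, which gives $t\ge J/4$.

**Hidden subsets.** Let $\lambda=\gamma\tau/(1-\gamma+\gamma\tau)$. By induction on $i$, the fixed point equals $\lambda^i$ on $C_i$ and $-\lambda^i$ on the rest of layer $i$. Moreover,
$$\lambda^D\ge\exp\big(-D/(\gamma\tau H)\big)\ge\exp(-1)>\epsilon.$$
An $\epsilon$-accurate output therefore identifies $C_D$ by its signs.

If $\underline v_i\le\overline v_i$, then at least $k+1$ entries of layer $i$ are at least $\underline v_i$, and at least $k+1$ are at most $\overline v_i$. Hence $\underline v_i\le\mu_i\le\overline v_i$, and $f_s=\mu_i$ throughout layer $i+1$. On the other hand, $\underline v_i>\overline v_i$ holds for at most one choice of $C_i$. For a query independent of $C_i$, this event has probability at most $\binom{2k}{k}^{-1}\le2^{-k}$.

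Suppose $t\le D-1$. Consider a modified oracle that, in call $j$, answers truthfully in the layers $i\le j$ and uses $f_s=\mu_{i-1}$ in the layers $i>j$. Under this oracle, query $j$ is independent of $C_j,\dots,C_D$, and the output is independent of $C_D$. By a union bound, some modified answer differs from the true answer with probability at most $D(D-1)2^{-k}$. The algorithm therefore identifies $C_D$ under the true oracle with probability at most
$$D(D-1)2^{-k}+2^{-k}\le H^22^{-k}\le1/4 .$$
This contradiction shows $t\ge D$. ∎

## F Auxiliary Lemmas

**Lemma F.1 (Dual of deletion).** For a probability vector $P$, any $W\in\mathbb R^{\mathcal S}$ and $\beta\ge0$,
$$\min\{(P-q)W:\ 0\le q\le P,\ |q|\le\beta\}=\max_{\alpha\ge0}\{P[W]_\alpha-\beta\alpha\}.$$

This is the fail-state form of the TV dual (Liu and Xu, 2024; Liu et al., 2024), stated here for signed $W$. It follows from linear programming duality, because the minimum of $(P-q)W+\alpha(|q|-\beta)$ over $0\le q\le P$ equals $P[W]_\alpha-\beta\alpha$.

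**Lemma F.2 (Nominal linear systems).** Suppose there are $n$ states, one control per state, and at most $N$ nonzero nominal entries, where $N\ge n$. Then a nominal call for (2) takes expected time $N\operatorname{polylog}(nH)$.

*Proof.* We use the following result of Ahmadinejad et al. (2019), which builds on Cohen et al. (2018). Let $M\ge0$ be an $n\times n$ matrix with at most $N$ nonzero entries and spectral radius below $1$. Let $\kappa$ bound the induced $\ell_1$ and $\ell_\infty$ norms of $(I-M)^{-1}$. Given $c$ and $\sigma>0$, a randomized algorithm runs in time $N\operatorname{polylog}(n\kappa/\sigma)$ and, with high probability, returns $\hat x$ with $\|(I-M)\hat x-c\|_2\le\sigma\|c\|_2$.

Equation (2) has the form $(I-M)x=c$, where $c\in[0,1]^n$ and $M$ has row sums at most $\gamma$. Thus $\|(I-M)^{-1}\|_\infty\le H$, and we may take $\kappa=nH$. Choosing $\sigma=1/(24H^2\sqrt n)$ gives $\|\hat x-x\|\le1/(24H)$. We check the residual in $O(N)$ time and repeat the call if the check fails. ∎

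## References

- Ahmadinejad, A., Jambulapati, A., Saberi, A. and Sidford, A. (2019). Perron–Frobenius theory in nearly linear time: Positive eigenvectors, M-matrices, graph kernels, and other applications. *SODA*.
- arXiv:2612.22698 (2026). The complete computational complexity of discounted robust Markov decision processes.
- arXiv:2612.28612 (2026). Approximating the values of concurrent stochastic games in polynomial time.
- Asadi, A., Chatterjee, K., Goharshady, E., Karrabi, M., Montaseri, A. and Pagano, C. (2026a). Strongly polynomial time complexity of policy iteration for $L_\infty$ robust MDPs. arXiv:2601.23229.
- Asadi, A., Chatterjee, K., Montaseri, A. and Shafiee, A. (2026b). On the complexity of discounted robust MDPs with $L_p$ uncertainty sets. arXiv:2605.07459.
- Chandrasekaran, R. (1970). A special case of the complementary pivot problem. *Opsearch* 7.
- Chen, L., Peng, R. and Wang, D. (2021). 2-norm flow diffusion in near-linear time. *FOCS*.
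- Chen, X., Li, Y. and Yannakakis, M. (2024). Computing a fixed point of contraction maps in polynomial queries. *STOC*.
- Cohen, M. B., Kelner, J., Kyng, R., Peebles, J., Peng, R., Rao, A. B. and Sidford, A. (2018). Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. *FOCS*.
- Cohen, M. B., Mądry, A., Tsipras, D. and Vladu, A. (2017). Matrix scaling and balancing via box constrained Newton's method and interior point methods. *FOCS*.
- Ho, C. P., Petrik, M. and Wiesemann, W. (2021). Partial policy iteration for $L_1$-robust Markov decision processes. *Journal of Machine Learning Research* 22.
- Ho, C. P., Petrik, M. and Wiesemann, W. (2026). Efficient algorithms for robust Markov decision processes with $s$-rectangular ambiguity sets. arXiv:2602.05591.
- Iyengar, G. N. (2005). Robust dynamic programming. *Mathematics of Operations Research* 30.
- Liu, Z., Wang, W. and Xu, P. (2024). Upper and lower bounds for distributionally robust off-dynamics reinforcement learning. arXiv:2409.20521.
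- Liu, Z. and Xu, P. (2024). Distributionally robust off-dynamics reinforcement learning: Provable efficiency with linear function approximation. arXiv:2402.15399.
- Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *Journal of Complexity* 10.
- Nilim, A. and El Ghaoui, L. (2005). Robust control of Markov decision processes with uncertain transition matrices. *Operations Research* 53.
- Sikorski, K. and Woźniakowski, H. (1987). Complexity of fixed points, I. *Journal of Complexity* 3.
- Suilen, M. and Pérez, G. A. (2026). On the complexity of robust Markov decision processes and bisimulation metrics. arXiv:2604.26748.
- Tsitsiklis, J. N. and Van Roy, B. (1999). Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. *IEEE Transactions on Automatic Control* 44.
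- Vladu, A. (2025). Breaking the barrier of self-concordant barriers: Faster interior point methods for M-matrices. *STOC*.
- Wiesemann, W., Kuhn, D. and Rustem, B. (2013). Robust Markov decision processes. *Mathematics of Operations Research* 38.
- Zhong, H. and Ye, Y. (2026). Linear programming representations and strongly polynomial algorithms for robust Markov decision processes. arXiv:2610.02131.
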